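# Rate optimality of the self-adaptive step-size for the split feasibility problem in the spaces $\ell_p(\ell_r)$ with $r$ near one

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistent split feasibility problem in a $p$-uniformly convex and uniformly smooth Banach space, the CQ-algorithm with the self-adaptive step-size reaches a residual of order $N^{-1/p}$ within $N$ iterations. In Hilbert spaces, other step-sizes are known to do polynomially better. We prove that no improvement is possible in $\ell_p(\ell_r)$, where $p\ge2$, $1<r<2p/(2p-1)$ and the data space is $\ell_p$. For every nonnegative nonincreasing $p$-summable sequence we construct one problem, with a starting point and an anchor, whose residuals stay above a multiple of that sequence for all nonnegative step-sizes. Halpern anchoring with weights of order $O(1/n)$ is allowed. We also prove that in $\ell_r$, for every $1<r<2$, no predetermined nonnegative schedule improves the worst-case rate $1/N$ of the last iterate of mirror descent with kernel $\frac12\|\cdot\|_r^2$ on the positive cone.

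**Mathematics Subject Classification.** 47J25, 65K10, 90C25, 46B20.

**Keywords.** Split feasibility problem, self-adaptive method, lower bound, mirror descent, Banach space.

## 1. Introduction

Let $E$ be a $p$-uniformly convex and uniformly smooth real Banach space, and let $F$ be reflexive, strictly convex and smooth. Given closed convex sets $C\subset E$, $Q\subset F$ and a bounded linear operator $A:E\to F$, the split feasibility problem (SFP) asks for a point of $\Omega=C\cap A^{-1}(Q)$. We always assume that $\Omega\ne\emptyset$. The quality of an iterate $x_n\in C$ is measured by its *residual*
$$d_n=\operatorname{dist}(Ax_n,Q).$$

The problem goes back to Censor and Elfving [5]. The standard method in Hilbert spaces is the CQ-algorithm of Byrne [4], which Schöpfer, Schuster and Louis [15] extended to Banach spaces as
$$x_{n+1}=\Pi_CJ^*\big[Jx_n-\mu_n\nabla f(x_n)\big],\qquad f(x)=\tfrac1p\operatorname{dist}(Ax,Q)^p. \tag{1.1}$$
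Here $J$ is the duality mapping with gauge $t^{p-1}$, $J^*$ is its inverse and $\Pi_C$ is the Bregman projection.

The classical step-sizes $\mu_n$ depend on $\|A\|$. López et al. [12] removed this dependence in Hilbert spaces. Suantai, Shehu, Cholamjiak and Iyiola [16] did so in Banach spaces, by means of the self-adaptive step-size
$$\mu_n=\rho_n\frac{f(x_n)^{p-1}}{\|\nabla f(x_n)\|^p}. \tag{1.2}$$
They used it in the Halpern-type scheme
$$x_{n+1}=\Pi_CJ^*\big[\alpha_nJu+(1-\alpha_n)(Jx_n-\mu_n\nabla f(x_n))\big], \tag{1.3}$$
and proved strong convergence for suitable $\rho_n$ when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We consider weights satisfying
$$0\le\alpha_n\le\frac{\varkappa}{n+\varkappa} \tag{1.4}$$
for a fixed $\varkappa\ge1$. This covers (1.1) and the choice $\alpha_n=1/(n+1)$ used in the experiments of [16]. For such weights the estimates of [16] give $\min_{n\le N}d_n=O(N^{-1/p})$. It is natural to ask whether a better step-size would give a better rate.

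In Hilbert spaces it would. The silver schedule of Altschuler and Parrilo [1], extended to projected gradient steps by Bok and Altschuler [3], gives $d_N=O(N^{-0.635\ldots})$ in place of $O(N^{-1/2})$ when $N$ is a power of two. After the lower bounds of Ma and Chen [13] and of Jung, Cho and Yun [10], Ye and Liu [18] and Jeong and Hong [9] showed that the silver exponent is optimal among predetermined schedules for smooth convex minimization. Adaptive step-sizes can do better still in the unconstrained case [19].

In this work we show that this kind of acceleration can disappear completely in Banach spaces.

* Let $E=\ell_p(\ell_r)$ and $F=\ell_p$, where $p\ge2$ and $1<r<2p/(2p-1)$. For each $N$ there is one problem, together with $x_1$ and $u$, on which (1.3) has $\min_{n\le N}d_n\ge cN^{-1/p}$ for **all** nonnegative step-sizes and all weights (1.4). The bound therefore applies to adaptive rules, line searches, random rules and rules that know the whole problem. Thus (1.2) has the optimal rate in these spaces (Theorem 3.5 and Corollary 3.6).
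* Let $E=\ell_r$, $F=\ell_2$ and $p=2$. For **every** $1<r<2$, no predetermined nonnegative schedule in (1.1) has a worst-case last residual of smaller order than $N^{-1/2}$ (Theorem 4.1). The optimal exponent thus jumps at $r=2$.

These bounds are not caused by a lack of information about $f$. In our spaces $\frac12\operatorname{dist}(A\,\cdot,Q)^2$ has a Lipschitz gradient, and accelerated multi-step methods reach residuals of order $N^{-1/2-1/p}$ [6, 14]. In this respect our results differ from the oracle lower bounds of Guzmán and Nemirovski [8], and from that of Dragomir et al. [7], which concerns relatively smooth functions and a kernel chosen by the adversary.

Two ingredients come from earlier work. Smoothed maxima of affine functions are a classical source of hard problems (see [8]), and the idea of letting selected long steps open new coordinates is due to [13] and was developed in [10, 18]. The new ingredient is geometric. Near a coordinate axis, the dual norm of $\ell_r$ is flat to an order greater than two. A small dual coordinate can therefore be driven very fast for a short time while the primal point hardly moves. Our problems switch on such a force just before a long step, and that step then multiplies the norm of the iterate by a large factor. For $r<2p/(2p-1)$ the factor is large enough to pay for including all possible switching times in one direct sum.

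## 2. Preliminaries and lemmas

Throughout, $2\le p<\infty$, $1<r<2$, and
$$\frac1p+\frac1q=1,\qquad \frac1r+\frac1m=1.$$
Hence $m>2\ge q$ and $(p-1)(q-1)=1$. The Bregman distance is
$$D_p(x,y)=\tfrac1p\|x\|^p+\tfrac1q\|y\|^p-\langle x,Jy\rangle .$$
A point $x\in C$ equals $\Pi_CJ^*\xi$ if and only if $\langle y-x,Jx-\xi\rangle\ge0$ for all $y\in C$. Also $\nabla f(x)=A^*J_F(Ax-P_QAx)$, where $P_Q$ is the metric projection and $J_F$ is the duality mapping of $F$ with gauge $t^{p-1}$ (see [16]).

An *instance* consists of $A,C,Q$, a starting point $x_1\in C$ and an anchor $u$. It is *normalized* if $\|A\|\le1$ and the closed unit ball contains $x_1$, $u$ and a point of $\Omega$.

By [17], there is $C_q>0$ with
$$\|\xi-\xi'\|^q\le\|\xi\|^q-q\langle J^*\xi,\xi'\rangle+C_q\|\xi'\|^q\qquad(\xi,\xi'\in E^*).$$
The following upper bound is implicit in [16].

**Proposition 2.1.** *Let $E$ and $F$ be as in the first paragraph of Section 1. Apply (1.3) to a normalized instance, with weights (1.4) and step-sizes (1.2), where $\rho_n=\rho>0$ and $C_q\rho^{q-1}<pq$. Put $\mu_n=0$ if $d_n=0$. Then*
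$$\min_{n\le N}d_n\le KN^{-1/p}\qquad(N\ge1).$$
*If $\alpha_n\equiv0$, then $\sum_nd_n^p\le K$. The constant $K$ depends only on $p,C_q,\rho,\varkappa$.*

*Proof.* Take $x^*\in\Omega$ with $\|x^*\|\le1$ and put $D_n=D_p(x^*,x_n)$. Inequalities (3.7) and (3.8) of [16], which hold for all $\alpha_n\in[0,1]$, give
$$D_{n+1}\le\alpha_nD_p(x^*,u)+(1-\alpha_n)\Big[D_n-\rho\Big(p-\frac{C_q\rho^{q-1}}q\Big)\frac{f(x_n)^p}{\|\nabla f(x_n)\|^p}\Big].$$
The last quotient is read as $0$ when $d_n=0$. It is at least $p^{-p}d_n^p$, because $\|\nabla f(x_n)\|\le d_n^{p-1}$. Since $D_1\le2$ and $D_p(x^*,u)\le2$, we have $D_n\le2$ for all $n$. Summing over $N/2\le n\le N$ gives the first assertion. Summing over all $n$ gives the second. □

The space $\ell_p(\ell_r)$ is $p$-uniformly convex and uniformly smooth [11, Theorem 1.f.1], and its dual is $\ell_q(\ell_m)$. We write $x(i)$ for coordinates and $e_i$ for unit vectors. The mapping $J^*$ acts separately on each block $\xi\in\ell_m$, by
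$$(J^*\xi)(i)=\|\xi\|_m^{q-m}\,|\xi(i)|^{m-1}\operatorname{sgn}\xi(i). \tag{2.1}$$
A *sign cone* is the set of vectors whose coordinates in a prescribed index set are nonnegative.

**Lemma 2.2.** *Let $E$ be $\ell_p(\ell_r)$ or one of its blocks, and let $C$ be a sign cone.*

(i) *$\Pi_CJ^*\xi=J^*\xi'$, where $\xi'$ is obtained from $\xi$ by replacing each constrained coordinate by its positive part.*

(ii) *Multiplying $Q$, $x_1$ and $u$ by a positive number multiplies all iterates of (1.3) by that number, for the same $\mu_n$ and $\alpha_n$.*

(iii) *Consider countably many instances, indexed by $\iota$, from finite-dimensional $\ell_r$-spaces to finite-dimensional $\ell_p$-spaces. Suppose that each is normalized, has a sign cone as $C$, and is solved by $0$. Let $W_\iota\ge0$ be summable. Then there is an instance from $\ell_p(\ell_r)$ to $\ell_p$, with a sign cone as $C$, such that $\|A\|\le1$, $0\in\Omega$, $\max\{\|x_1\|^p,\|u\|^p\}\le\sum W_\iota$, and*
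$$d_n^p=\sum_\iota W_\iota\,d_{n,\iota}^p$$
*whenever all instances are run with the same $\mu_n$ and $\alpha_n$.*

*Proof.* The vector $\xi'-\xi$ is nonnegative and is supported on constrained coordinates at which $J^*\xi'$ vanishes. The characterization of $\Pi_C$ now gives (i).

Assertion (ii) follows from (i), since $Jx$ and $\nabla f(x)$ are both homogeneous of degree $p-1$ under simultaneous scaling of $x$ and $Q$.

For (iii), discard the instances of weight zero, scale the others by $W_\iota^{1/p}$, and place them in separate blocks. Let $A$ vanish on unused coordinates. The mappings $J$, $J_F$, $P_Q$ and $\Pi_C$ act blockwise, so the blocks evolve independently. □

The next lemma realizes a smoothed maximum of affine functions as an SFP.

**Lemma 2.3.** *Let $\varphi_j(x)=\langle x,g_j\rangle-b_j$, with $b_j\ge0$, be finitely many affine functions. Let $\lambda>0$, $0<\varepsilon<1$ and $\gamma=(\lambda\varepsilon^{1-p})^{1/p}$. In a finite-dimensional $\ell_p$-space, put*
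$$Ax=\big(0,(\gamma\langle x,g_j\rangle)_j\big),\qquad Q=\{(\lambda^{1/p}y,(v_j)_j):y\in\mathbb R,\ v_j\le\gamma(y+b_j)\text{ for all }j\}.$$
*Then $0\in Q$. If $\Phi=\max_j\varphi_j(x)>0$, then*
$$\operatorname{dist}(Ax,Q)^p\ge\lambda(\Phi/2)^p,\qquad \nabla f(x)=\lambda\sum_j\nu_jg_j,$$
*where the multipliers $\nu_j\ge0$ have the following properties.*

(i) *$(\Phi/2)^{p-1}\le\sum_j\nu_j\le\Phi^{p-1}$.*

(ii) *If $\varphi_j(x)\le(1-\varepsilon)\Phi$, then $\nu_j=0$, and deleting $\varphi_j$ does not change the other multipliers.*

(iii) *If only one multiplier is nonzero, it equals $(\Phi/(1+\varepsilon))^{p-1}$.*

*Proof.* We have
$$f(x)=\frac\lambda p\min_{y\in\mathbb R}\Big\{|y|^p+\varepsilon^{1-p}\sum_j(\varphi_j(x)-y)_+^p\Big\}.$$
The minimizer is the unique $y\in(0,\Phi)$ with
$$y^{p-1}=\sum_j\nu_j,\qquad \nu_j=\big((\varphi_j(x)-y)_+/\varepsilon\big)^{p-1},$$
and $\nabla f(x)=\lambda\sum\nu_jg_j$. Since each $\nu_j\le y^{p-1}$, we get $\Phi\le(1+\varepsilon)y$, with equality if only one multiplier is nonzero. In particular $y\ge\max\{\Phi/2,(1-\varepsilon)\Phi\}$. All assertions follow. □

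## 3. Main results

Fix numbers $\sigma$ and $\delta$ with
$$0<\delta<\sigma<1-\frac2m. \tag{3.1}$$
The letters $c,K$ denote positive constants that depend only on $p,r,\sigma,\delta,\varkappa$ and may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to such constants. The parameter $\varepsilon\in(0,1/10]$ is always assumed to be smaller than a suitable constant of this kind. Put
$$\lambda=\varepsilon^{2p},\qquad \omega=\varepsilon^{-\sigma},\qquad \beta=\varepsilon^\delta/\lambda .$$
A step-size $\mu\ge0$ is *short* if $\mu<\beta$ and *long* otherwise. Thus $\lambda\mu<\varepsilon^\delta$ is small for a short step, while $\lambda\omega\mu\ge\varepsilon^{\delta-\sigma}$ is large for a long one.

Let $k\ge0$, let $Z_1,\dots,Z_k>0$ be *thresholds*, and put $Z_{k+1}=0$. On $\ell_r^{k+2}$ define, for $1\le i\le k+1$,
$$w_i=\sum_{j\le i}4^{j-i}e_j,\qquad z_i(x)=\langle x,w_i\rangle,$$
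$$\varphi_i(x)=2z_i(x)-Z_i,\qquad \psi_i(x)=z_i(x)-\omega\,x(i+1).$$
The *chain* with parameters $(\varepsilon;Z_1,\dots,Z_k)$ is the following instance. The operator $A$ and the polyhedron $Q$ come from Lemma 2.3, applied to all the functions $\varphi_i$ and $\psi_i$. The set $C$ is the positive cone, $x_1=e_1$ and $u=0$.

Young's inequality gives $\|(z_i(x))_i\|_p\le\frac43\|x\|_r$. Since $\gamma\le\varepsilon$, it follows that $\|A\|\le\varepsilon(4+\omega)\le1$. So every chain is normalized and is solved by $0$.

We first remove the anchoring by a change of scale. Put
$$H_n=\prod_{j<n}(1-\alpha_j)^{1-q},\qquad \xi_n=J(H_nx_n).$$
The sequence $H_n$ is nondecreasing, and $1\le H_n\le n^\varkappa$ by (1.4). By Lemma 2.2(i) and homogeneity, (1.3) on a chain becomes
$$\xi_1=e_1,\qquad \xi_{n+1}=\big(\xi_n-\mu_n\nabla f_n(J^*\xi_n)\big)_+, \tag{3.2}$$
where $f_n$ is the function $f$ of the chain with thresholds $H_nZ_i$. Moreover $pf_n(J^*\xi_n)=H_n^pd_n^p$.

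We say that a vector $\xi\ge0$ is *at level $i$ with height $a>0$* if
$$\xi(i)=a,\qquad \xi(j)=0\quad(j>i),\qquad \xi(j)\le\tfrac14\xi(j+1)\quad(j<i).$$
For such a vector and $t\le a$, put
$$\xi[t]=(\xi-(a-t)w_i)_+,\qquad \zeta(t)=z_i(J^*\xi[t]).$$
Then $\xi[t]$ is at level $i$ with height $t$ if $t>0$, and $\xi[t]=0$ if $t\le0$. A pair $(t,\eta)$ is *regular* if
$$0<t\le a,\qquad \eta\ge0,\qquad \omega(\eta/t)^{m-1}\le\varepsilon .$$

**Lemma 3.1.** *Let $\xi$ be at level $i\le k+1$ with height $a$.*

(i) *For $0<t\le a$ we have $\zeta(t)\asymp t^{q-1}$ and $\zeta'(t)\asymp t^{q-2}$.*

*Suppose further that $\xi_n=\xi[t]+\eta e_{i+1}$ with $(t,\eta)$ regular, and put $Y=H_nZ_i$.*

(ii) *We have $H_n^pd_n^p\gtrsim\lambda t^q$ and*
$$\xi_{n+1}=\xi\big[t-\lambda\mu_n(2\nu+\nu')\big]+(\eta+\lambda\omega\mu_n\nu')e_{i+1},$$
*where $\nu,\nu'\ge0$ and $\nu+\nu'\asymp t$. Given $\xi_n$, the numbers $\nu,\nu'$ do not depend on the thresholds other than $Z_i$.*

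(iii) *If $\eta=0$ and $\zeta(t)\ge(1+2\varepsilon)Y$, then $\nu'=0$ and $\nu=\big((2\zeta(t)-Y)/(1+\varepsilon)\big)^{p-1}$.*

(iv) *If $\zeta(t)\le(1-2\varepsilon)Y$, then $\nu=0$.*

*Proof.* (i) The function $G(t)=\|\xi[t]\|_m$ is convex. Because $m>2$, it is twice continuously differentiable for $t>0$. From $te_i\le\xi[t]\le tw_i$ we obtain $G\asymp t$ and
$$G'=G^{1-m}\sum_j\xi[t](j)^{m-1}w_i(j)\asymp1,$$
$$0\le G''\le(m-1)G^{1-m}\sum_j\xi[t](j)^{m-2}w_i(j)^2\lesssim1/t.$$
Since $\zeta=G^{q-1}G'$, assertion (i) follows.

(ii) Let $x=J^*\xi_n$ and $z=z_i(x)$. In the rest of the proof the affine functions carry the thresholds $H_nZ_j$. As $\eta\le t$, formula (2.1) gives
$$\zeta(t)/2\le z\le\zeta(t),\qquad x(j)\le\tfrac14x(j+1)\quad(j<i),$$
$$\omega\,x(i+1)=\omega(\eta/t)^{m-1}x(i)\le\varepsilon z.$$
Hence $z_j(x)\le z/4$ for $j<i$, and $z_j(x)\le(\frac14+\varepsilon)z$ for $j>i$. Every $\varphi_j(x)$ and $\psi_j(x)$ with $j\ne i$ is therefore at most $(\frac12+2\varepsilon)z\le(1-\varepsilon)^2z$.

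On the other hand, the maximum $\Phi$ of all the affine functions satisfies
$$(1-\varepsilon)z\le\psi_i(x)\le\Phi\le2z.$$
By Lemma 2.3, only the multipliers $\nu$ of $\varphi_i$ and $\nu'$ of $\psi_i$ can be nonzero, and they do not depend on the other functions. The same lemma gives $\nu+\nu'\asymp z^{p-1}\asymp t$ and $H_n^pd_n^p\gtrsim\lambda z^p\asymp\lambda t^q$. Finally,
$$\nabla f_n(x)=\lambda(2\nu+\nu')w_i-\lambda\omega\nu'e_{i+1},$$
and $(\xi[t]-hw_i)_+=\xi[t-h]$ for $h\ge0$. This proves (ii).

(iii) Here $z=\zeta(t)$ and $\varphi_i(x)\ge\frac{1+4\varepsilon}{1+2\varepsilon}z$. Thus $\psi_i(x)=z\le(1-\varepsilon)\varphi_i(x)$, and Lemma 2.3(ii),(iii) apply.

(iv) Here $Y\ge(1+2\varepsilon)z$, so $\varphi_i(x)\le(1-2\varepsilon)z\le(1-\varepsilon)\psi_i(x)$. Lemma 2.3(ii) gives $\nu=0$. □

The next lemma is the heart of the construction. It places the threshold so that $\psi_i$ takes over from $\varphi_i$ just before a long step.

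**Lemma 3.2.** *Let $\xi=\xi_{n'}$ be a given vector at level $i\le k$ with height $a$, and let $n\ge n'$. Suppose that $\mu_{n'},\dots,\mu_{n-1}$ are short, with sum $s$, and that $\mu_n$ is long. Then there is a closed interval $I$, of length at least $c\varepsilon e^{-K\lambda s}$, with the following property. If $\log Z_i\in I$ and $Y=H_nZ_i$, then*
$$ae^{-K\lambda s}\lesssim Y^{p-1}\lesssim a,$$
*and $\xi_{n+1}$ is at level $i+1$ with height $\asymp\lambda\omega\mu_nY^{p-1}$. Given $\xi$, neither $I$ nor $\xi_{n+1}$ depends on the other thresholds.*

*Proof.* Write $Z=Z_i$.

*Step 1: choice of $I$.* Define a reference sequence by $\bar t_{n'}=a$ and
$$\bar t_{j+1}=\bar t_j\big(1-\lambda\mu_jR(\bar t_j,H_jZ)\big)\qquad(n'\le j<n),$$
where
$$R(t,y)=\frac{2\zeta(t)^{p-1}}{t}\Big(\frac{\max\{2-y/\zeta(t),1\}}{1+\varepsilon}\Big)^{p-1}.$$
By Lemma 3.1(i), $R\asymp1$, and $R$ is $K$-Lipschitz as a function of $(\log t,\log y)$. Since $\lambda\mu_j<\varepsilon^\delta$, we have
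$$ae^{-K\lambda s}\le\bar t_n\le a\qquad\text{for every }Z>0. \tag{3.3}$$

Let $L_j$ be the Lipschitz constant of $\log\bar t_j$ as a function of $\log Z$. Then $L_{n'}=0$ and $1+L_{j+1}\le(1+K\lambda\mu_j)(1+L_j)$. Consequently
$$\chi=\log(H_nZ)-\log\zeta(\bar t_n)$$
is a Lipschitz function of $\log Z$ with constant at most $Ke^{K\lambda s}$. By (3.3) it takes all real values.

By Lemma 3.1(i),(ii), there are constants $0<c_1\le K_1$ such that a short step $\mu$ decreases $\log\zeta(t)$ by an amount between $c_1\lambda\mu$ and $K_1\lambda\mu$. This holds both for the reference sequence and for a true step from a regular pair. Put $B=5K_1/c_1$. There is a closed interval $I$ of the required length on which
$$B\varepsilon\le\chi\le2B\varepsilon. \tag{3.4}$$
Fix $\log Z\in I$. Then $Y^{p-1}\asymp\bar t_n$, and (3.3) gives the asserted bounds for $Y$.

*Step 2: the iterates stay regular up to time $n$.* Let $j_0\ge n'$ be the first index with $\zeta(\bar t_{j_0})<(1+2\varepsilon)H_{j_0}Z$. By (3.4), $j_0\le n$. Lemma 3.1(iii) shows that $\xi_j=\xi[\bar t_j]$ for $n'\le j\le j_0$. Put
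$$U=\log\big((1+2\varepsilon)Y\big),\qquad \Theta=\lambda\sum_{j_0\le j<n}\mu_j .$$
As $H_{j_0}\le H_n$, we have $\log\zeta(\bar t_{j_0})\le U$. Hence
$$c_1\Theta\le U-\log\zeta(\bar t_n)\le(2B+2)\varepsilon,$$
that is, $\Theta\lesssim\varepsilon$.

We claim that $\xi_j=\xi[t_j]+\eta_je_{i+1}$ with $(t_j,\eta_j)$ regular for $j_0\le j\le n$. This holds for $j=j_0$, with $\eta_{j_0}=0$. Suppose that it holds at the indices $j_0,\dots,j-1$. Then Lemma 3.1(ii) gives the representation at $j$, with
$$t_j\asymp\bar t_{j_0},\qquad \eta_j\lesssim\omega\Theta\,\bar t_{j_0}\lesssim\omega\varepsilon\,t_j,$$
and the constants do not depend on $j$. Therefore
$$\omega(\eta_j/t_j)^{m-1}\lesssim\omega^m\varepsilon^{m-1}=\varepsilon^{m(1-\sigma)-1}.$$
By (3.1) the last exponent exceeds $1$. So the left side is at most $\varepsilon$ when $\varepsilon$ is small, and the claim follows. Also $t_n\asymp\bar t_n\asymp Y^{p-1}$.

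*Step 3: the long step.* Since $U-\log\zeta(\bar t_{j_0})\ge0$, we have
$$U-\log\zeta(t_n)\ge U-\log\zeta(\bar t_{j_0})+c_1\Theta\ge\frac{c_1}{K_1}\big(U-\log\zeta(\bar t_n)\big)\ge5\varepsilon .$$
Thus $\zeta(t_n)\le e^{-3\varepsilon}Y\le(1-2\varepsilon)Y$. By Lemma 3.1(iv), at time $n$ we have $\nu=0$ and $\nu'\asymp t_n$. As $\eta_n\le t_n$ and $\lambda\omega\mu_n\ge\varepsilon^{\delta-\sigma}$, it follows that
$$\xi_{n+1}(i+1)=\eta_n+\lambda\omega\mu_n\nu'\asymp\lambda\omega\mu_nt_n .$$
For small $\varepsilon$ this is at least $4t_n$. The first $i$ coordinates of $\xi_{n+1}$ form a vector $\xi[t]$ with $t\le t_n$. Hence $\xi_{n+1}$ is at level $i+1$, with the stated height. The independence assertion follows from Lemma 3.1(ii). □

We shall choose the thresholds from a countable set. For a dyadic rational $v$, let $h(v)$ be the least integer $h\ge0$ with $2^hv\in\mathbb Z$. Define a probability distribution on the dyadic rationals by
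$$\pi(v)=c_\delta\,2^{-(1+\delta)h(v)}e^{-\delta|v|},$$
where $c_\delta$ is the normalizing constant. Every closed interval of length $\ell\in(0,1]$ contains a point $v$ with
$$\pi(v)\gtrsim\ell^{1+\delta}e^{-\delta|v|}. \tag{3.5}$$
Put $Z_0=1$. A chain is *dyadic* if all the numbers $v_i=\log(Z_i/Z_{i-1})$, $1\le i\le k$, are dyadic rationals.

**Lemma 3.3.** *Let $\mu_1,\dots,\mu_{n-1}\ge0$ and weights (1.4) be given. Let $k$ be the number of long steps and $S$ the sum of the short ones. Then there is a dyadic chain with $k$ thresholds for which*
$$d_n^p\ge c^{k+1}\lambda H_n^{-p}e^{-K\lambda S}\,\varepsilon^{-q(\sigma-\delta)k} \tag{3.6}$$
*and*
$$d_n^p\prod_{i=1}^k\pi(v_i)\ge c^{k+1}\lambda H_n^{-p-1}e^{-K\lambda S}\,\varepsilon^{(1+\delta-(q-\delta)(\sigma-\delta))k}. \tag{3.7}$$

*Proof.* Let $n_1<\dots<n_k$ be the indices of the long steps, and put $\Gamma_i=\lambda\omega\mu_{n_i}\ge\varepsilon^{\delta-\sigma}$. The long steps divide the short ones into $k+1$ groups, possibly empty, with sums $s_1,\dots,s_{k+1}$.

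The vector $\xi_1$ is at level $1$ with height $a_1=1$. Apply Lemma 3.2 successively for $i=1,\dots,k$. At the $i$th application, use (3.5) to choose $v_i$ with $\log Z_{i-1}+v_i\in I$. This choice does not alter the iterates of the earlier stages, by the last assertion of Lemma 3.2.

Put $Y_i=H_{n_i}Z_i$ and $Y_0=\Gamma_0=1$. The successive heights satisfy
$$a_ie^{-K\lambda s_i}\lesssim Y_i^{p-1}\lesssim a_i,\qquad a_{i+1}\asymp\Gamma_iY_i^{p-1}. \tag{3.8}$$
During the last group of short steps, Lemma 3.1(iii) applies because $Z_{k+1}=0$. So $\xi_n$ is at level $k+1$ with height at least $a_{k+1}e^{-K\lambda s_{k+1}}$. Lemma 3.1(ii) and (3.8) give
$$d_n^p\ge c^{k+1}\lambda H_n^{-p}e^{-K\lambda S}\prod_{i=1}^k\Gamma_i^q, \tag{3.9}$$
which implies (3.6).

By (3.8), $|\log(Y_i/Y_{i-1})|\le\log\Gamma_{i-1}+K\lambda s_i+K$. Since $H_j$ is nondecreasing,
$$\sum_{i=1}^k|v_i|\le\sum_{i=1}^k\log\Gamma_i+K\lambda S+Kk+\log H_n .$$
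Now (3.5) and the lower bound for the lengths of the intervals yield
$$\prod_{i=1}^k\pi(v_i)\ge c^k\varepsilon^{(1+\delta)k}H_n^{-1}e^{-K\lambda S}\prod_{i=1}^k\Gamma_i^{-\delta}.$$
Multiplying by (3.9) gives (3.7). □

We use Lemma 3.3 at all scales $\varepsilon_l=2^{-l}$, $l\ge l_0$, where $l_0\ge1$ is a sufficiently large constant. For given $\mu_1,\dots,\mu_{n-1}$, let $\lambda_l,\beta_l,k_l,S_l$ be the corresponding values of $\lambda,\beta,k,S$.

**Lemma 3.4.** *Suppose that, for some constants $c,K$,*
$$c^{k_l+1}\varepsilon_l^{-\delta k_l}\le(n/\varepsilon_l)^Ke^{K\lambda_lS_l}\qquad\text{for all }l\ge l_0. \tag{3.10}$$
*Then there is $L\ge l_0$ with*
$$\lambda_L\asymp1/n,\qquad S_L\lesssim n,\qquad k_L\lesssim1 .$$

*Proof.* Taking logarithms in (3.10), we find a constant $l_1\ge l_0$ such that
$$k_l\lesssim1+\lambda_lS_l+\frac{\log n}{l}\qquad(l\ge l_1). \tag{3.11}$$
Let $L$ be the first index $l\ge l_1$ with $\lambda_l\le1/n$. Then $\lambda_L\asymp1/n$, $L\gtrsim\log n$ and $\beta_L\lesssim n^{1-\delta/(2p)}$.

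For $l\ge l_1$, (3.11) and the bound $\beta_{l+1}\lambda_l\lesssim2^{-\delta l}$ give
$$S_{l+1}\le S_l+\beta_{l+1}k_l\le(1+K2^{-\delta l})S_l+K\beta_{l+1}(1+\log n).$$
The product $\prod_l(1+K2^{-\delta l})$ converges, the numbers $\beta_l$ grow geometrically, and $S_{l_1}\le\beta_{l_1}n$. Therefore
$$S_L\lesssim n+\beta_L(1+\log n)\lesssim n.$$
Now (3.11) gives $k_L\lesssim1$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $2\le p<\infty$, $1<r<2p/(2p-1)$ and $\varkappa\ge1$. Let $E=\ell_p(\ell_r)$ and $F=\ell_p$. There is $c=c(p,r,\varkappa)>0$ with the following property. For every nonincreasing sequence $\tau_n\ge0$ with $\sum_n\tau_n^p\le1$, there is a normalized instance, with a sign cone as $C$, on which (1.3) satisfies*
$$\operatorname{dist}(Ax_n,Q)\ge c\,\tau_n\qquad\text{for all }n\ge1,$$
*for every sequence of step-sizes $\mu_n\ge0$ and every sequence of weights satisfying (1.4).*

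*Proof.* The condition on $r$ means that $m>2p$, or equivalently $q(1-2/m)>1$. We may therefore choose $\sigma,\delta$ in (3.1) so that
$$(q-\delta)(\sigma-\delta)\ge1+2\delta. \tag{3.12}$$
We apply Lemma 2.2(iii) to two families of instances.

*The first family* consists of all dyadic chains with $\varepsilon=\varepsilon_l$, $l\ge l_0$, and with any number $k\ge0$ of thresholds. Such a chain receives the weight
$$W=2^{-l-k-1}\prod_{i=1}^k\pi(v_i).$$
These weights have sum at most $1$.

Fix $n$, the step-sizes and the weights $\alpha_j$. If the first family contributes at least $1$ to $d_n^p$, then $d_n\ge\tau_n$. Suppose that it contributes less. Then (3.7), (3.12) and $H_n\le n^\varkappa$ imply (3.10). By Lemma 3.4, there are an integer $M\ge1$ and a constant $K_2$, depending only on $p,r,\varkappa$, such that for some $L$
$$k_L<M,\qquad S_L\le K_2n. \tag{3.13}$$
In words, apart from boundedly many exceptions, the step-sizes have a bounded average. The second family deals with this case.

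*The second family* consists of scalar instances. For $0<\vartheta\le1$, take $C=\mathbb R$, $Ax=\vartheta^{1/p}x$, $Q=\{0\}$ and $x_1=u=1$. The numbers $y_j=Jx_j$ satisfy
$$y_1=1,\qquad y_{j+1}=\alpha_j+(1-\alpha_j)(1-\vartheta\mu_j)y_j,$$
and the $p$th power of the residual is $\vartheta|y_j|^q$. Thus
$$y_n(\vartheta)=\sum_{j=1}^n\theta_j\prod_{i=j}^{n-1}(1-\vartheta\mu_i),$$
where the coefficients $\theta_j\ge0$ have sum $1$ and do not depend on $\vartheta$.

By Lagrange interpolation there is $K_3\ge1$, depending only on $M$, such that
$$|T(-M\Lambda)|\le K_3\max_{1\le i\le M}|T(i\Lambda)| \tag{3.14}$$
for every $\Lambda>0$ and every polynomial $T$ of degree less than $M$. Choose a constant $c_2>0$ with $Mc_2\le1$ and $4MK_2K_3c_2\le1$, and put $\Lambda_h=c_22^{-h}$. The second family consists of the scalar instances with
$$\vartheta=i\Lambda_h,\qquad 1\le i\le M,\quad h=0,1,2,\dots,$$
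with weights $2^h\tau_{2^h}^p$. Since $\tau_n$ is nonincreasing, these weights have sum at most $2M$. Neither family depends on $n$, $\mu_j$ or $\alpha_j$.

Assume (3.13), and let $2^h\le n<2^{h+1}$. Let $T(\vartheta)$ be obtained from the formula for $y_n(\vartheta)$ by deleting all factors with $\mu_i<\beta_L$. Then $T$ has degree less than $M$. For $\vartheta\ge0$, the function $T(-\vartheta)$ is nondecreasing and at least $1$.

For $0<\vartheta\le M\Lambda_h$ we have $\vartheta S_L\le1/(2K_3)$, and every product of deleted factors lies in $[1-\vartheta S_L,1]$. Hence
$$|y_n(\vartheta)-T(\vartheta)|\le\vartheta S_L\,T(-\vartheta)\le\frac{T(-M\Lambda_h)}{2K_3}.$$
By (3.14), some $i\in\{1,\dots,M\}$ has $|y_n(i\Lambda_h)|\ge1/(2K_3)$. The corresponding instance contributes at least
$$2^h\tau_{2^h}^p\,\Lambda_h(2K_3)^{-q}\gtrsim\tau_n^p$$
to $d_n^p$.

In both cases $d_n\gtrsim\tau_n$. Dividing all weights by $2M+1$ makes the instance normalized and completes the proof. □

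For $\alpha_n\equiv0$, Proposition 2.1 says that the self-adaptive residuals are $p$-summable. Theorem 3.5 says that every nonincreasing $p$-summable profile can be forced, up to a constant, on all step-size rules at once. In particular we obtain the exact worst-case order.

**Corollary 3.6.** *Under the assumptions of Theorem 3.5,*
$$\sup_{\text{normalized instances}}\ \inf_{(\mu_n),\,(\alpha_n)}\ \min_{n\le N}d_n\asymp N^{-1/p},$$
*where the infimum is over all nonnegative step-sizes and all weights (1.4). The self-adaptive step-size (1.2), with $\rho_n$ as in Proposition 2.1, attains this order.*

*Proof.* Apply Theorem 3.5 with $\tau_n=N^{-1/p}$ for $n\le N$ and $\tau_n=0$ for $n>N$. Proposition 2.1 gives the upper bound. □

## 4. Applications

In this section $p=2$, $E=\ell_r$ and $F=\ell_2$. Then (1.1) is mirror descent with the kernel $\frac12\|\cdot\|_r^2$. For a normalized instance, $f$ is convex and $\nabla f:\ell_r\to\ell_m$ is $1$-Lipschitz. The kernel is $(r-1)$-strongly convex, so the constant step-size $\mu_n=r-1$ gives $f(x_N)=O(1/N)$ (see [2]).

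For $r=2$, the silver schedule improves this to $O(N^{-\log_2(1+\sqrt2)})$ when $N$ is a power of two [3]. We show that no improvement survives for any $r<2$. When the schedule is known in advance a single chain suffices, so the restriction on $r$ in Theorem 3.5 is not needed.

**Theorem 4.1.** *Let $1<r<2$ and $p=2$. There is $c_r>0$ such that the following holds for every $N\ge1$ and all prescribed $\mu_1,\dots,\mu_{N-1}\ge0$. There is a normalized instance with $E=\ell_r^{N+1}$, $C$ the positive cone and $Q$ a polyhedron in a Euclidean space, on which (1.1) satisfies*
$$f(x_N)-\min_Cf=\tfrac12\operatorname{dist}(Ax_N,Q)^2\ge\frac{c_r}{N}.$$

*Proof.* Choose $0<\sigma<1-2/m$ and $\delta=\sigma/2$. Here $\alpha_n=0$ and $H_n=1$. By (3.6), for each $l\ge l_0$ there is a chain with
$$d_N^2\ge c^{k_l+1}\lambda_l\,\varepsilon_l^{-\delta k_l}e^{-K\lambda_lS_l}. \tag{4.1}$$
Its dimension is $k_l+2\le N+1$, and we may add unused coordinates. Increase $l_0$, if necessary, so that $c\,\varepsilon_l^{-\delta}\ge1$ for $l\ge l_0$.

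If the right side of (4.1) is at least $1$ for some $l$, we are done. Otherwise (3.10) holds with $n=N$. Lemma 3.4 then gives $L$ with $\lambda_L\asymp1/N$ and $\lambda_LS_L\lesssim1$. For $l=L$, inequality (4.1) yields $d_N^2\gtrsim1/N$. □

*Remark 4.2.* Theorem 4.1 also holds with $E=L_r[0,1]$, and Theorem 3.5 with $E=L_p([0,1];L_r[0,1])$. Embed the sequence space isometrically by normalized indicator functions of disjoint intervals, or of products of such intervals. Compose $A$ with the averaging projection onto this subspace, which has norm one. Impose the sign constraints pointwise on the corresponding sets. The gradients are then step functions of the same form, and the duality mappings and $\Pi_C$ preserve this form. So the iteration is unchanged.

## 5. An example and concluding remarks

*Example 5.1.* In the setting of Theorem 4.1, the worst-case residual of the silver schedule grows exponentially, however much the schedule is damped. Let
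$$\mu_j=\mu\big(1+(1+\sqrt2)^{\operatorname{ord}(j)-1}\big),$$
where $\mu>0$ is arbitrary and $2^{\operatorname{ord}(j)}$ is the largest power of two dividing $j$.

Take $l\ge l_0$ with $\beta_l>2\mu$. The long steps are those with $\operatorname{ord}(j)\ge h$, for some integer $h\ge1$ depending on $l$ and $\mu$. Hence $k_l=\lfloor(N-1)2^{-h}\rfloor$. Since $1+\sqrt2>2$,
$$S_l\le\sum_{i=0}^{h-1}(N-1)2^{-i}\mu\big(1+(1+\sqrt2)^{i-1}\big)\lesssim\beta_l(k_l+1),$$
with an absolute constant. Thus $\lambda_lS_l\lesssim k_l+1$. For one sufficiently large $l$, independent of $N$, inequality (4.1) gives $d_N^2\gtrsim\lambda_l2^{k_l}$.

So there are $a,b>0$, depending only on $r$ and $\mu$, such that for every $N$ some normalized instance has $d_N\ge ae^{bN}$.

*Remark 5.2.* We record the scope of the results.

1. Corollary 3.6 shows, for every $p\ge2$, that no choice of nonnegative step-sizes in (1.3) with weights (1.4) improves the rate $N^{-1/p}$ over the whole class of spaces treated in [16]. This remains so when $F$ is required to be $2$-uniformly smooth. It does not say that the rate is optimal in each such space, and in Hilbert spaces it is not.
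2. The starting point and the anchor are part of our instances. We do not treat the prescribed start $x_1=0$, negative step-sizes, or weights that violate (1.4).
3. Theorem 4.1 concerns the last iterate, and its instance depends on the schedule. We do not know whether adaptive step-sizes can improve the rate in $\ell_r$ with $1<r<2$, in $\ell_p(\ell_r)$ with $2p/(2p-1)\le r<2$, or in $\ell_p$ with $p>2$.
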